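# Oracle Lower Bounds for Correcting a Nearly Optimal Set of Binding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffrion's reduction solves a strictly concave program with $m$ linear constraints by equality-constrained subproblems, starting from a guess of the binding set. A guess with $d$ errors can cost up to about $m^d$ subproblems. We ask whether another procedure could manage with $g(d)$ times a fixed power of $m$. The answer is negative in two oracle models, even with randomization and unrestricted trial sets. Let $2\le d=o(\log m)$ and $k=\lfloor d/2\rfloor$. A procedure that sees the signs of all slacks and multipliers, and must work for every unique sink orientation, needs $m^{(1/2-o(1))k}$ trials. On actual strictly concave programs, a procedure that is shown a subproblem's solution only when its multipliers are nonnegative needs $m^{(1-o(1))k}$ trials. Both bounds hold even for distinguishing a guess with at most $d$ errors from one with at least $m/3$.

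## 1. Introduction

Let $f$ be strictly concave on a convex set $X$, and let $M$ be a set of $m$ indices. Geoffrion [9] solves

$$(\mathrm P)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad a_ix+b_i\ge0,\quad i\in M,$$

by trying subsets $S\subseteq M$, that is, by solving

$$(\mathrm P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad a_ix+b_i=0,\quad i\in S.$$

The solution $x^S$ and multipliers $u^S$ determine a set $T_S$ of *alarms*. The optimality alarms are the $i\in S$ with $u_i^S<0$, and the feasibility alarms are the $i\notin S$ violated by $x^S$. Unless $x^S$ is optimal, some alarm marks a real error in $S$. Following all alarms breadth first therefore succeeds in $d^0$ generations, where $d^0$ is the symmetric difference distance from the initial set $S^0$ to an optimal set.

The experiments in [9] suggest work roughly exponential in $d^0$, whereas the guarantee is of order $m^{d^0}$. Must the base of the exponential grow with $m$? In other words, can some reduction use only $g(d^0)m^{O(1)}$ trials, for some function $g$? We consider two descriptions of what a trial reveals.

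A *full trial* returns $T_S$. Suppose every $(\mathrm P_S)$ has a saddle point, with nonzero multipliers on $S$ and nonzero slacks off $S$. Then

$$(T_S\triangle T_R)\cap(S\triangle R)\ne\varnothing\qquad\text{whenever } S\ne R. \tag{1}$$

This is Lemma 1 of [9], applied after reversing the constraints in $T_R$ so that $R$ becomes optimal. We call any assignment $S\mapsto T_S$ obeying (1) an *alarm system*. Alarm systems are exactly the unique sink orientations of the cube [11], [12]; see [7] for their connection with convex programming.

A *screened trial* returns $x^S$ if $(\mathrm P_S)$ has nonnegative multipliers, and otherwise reports only that it does not. This is enough to run Clarkson's sampling method [5], if its small relaxations are solved by enumeration.

For every fixed $d\ge2$, with $k=\lfloor d/2\rfloor$, we show that the case $d^0\le d$ requires

- $m^{k/2-o(1)}$ full trials on alarm systems (Theorem 1);
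- $m^{k-o(1)}$ screened trials on strictly concave programs (Theorem 2).

The theorems allow $d$ to grow up to a constant multiple of $\log m$. Since $m^d$ trials suffice for enumeration, the complexity in both models is $m^{\Theta(d)}$ in that range. Full trials on actual concave programs are covered by neither theorem; see §6.1.

The closest earlier result is due to Baligács, Disser and Mosis [2], who prove that alarm systems on $n$ indices require $n^{\Omega(\log n)}$ trials. Polynomial lower bounds appear in [10] and [3]. These results make no promise about the initial set. Applied with $n=d$, they give a bound depending on $d$ alone and so leave our question open. We use [2] as a black box. On the positive side, Clarkson's method is fixed-parameter tractable in the number of variables. Gärtner and Thomas [8] obtain a bound exponential in the number of indices that alarm paths from $S^0$ can change, a number that may far exceed $d^0$. Ganian et al. [6] study the analogue of $d^0$ for explicitly given local search problems.

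The difficulty is that distant trial sets can be informative. The obvious way to hide a small set $B$ is to put $T_S=S-B$ when $S\supseteq B$, and $T_S=M-S$ otherwise. This defeats a breadth-first search from $\varnothing$, but the single trial $S=M$ exposes $B$. We need a system in which large sets containing $B$ give nothing away.

Section 2 constructs such a system, and §3 proves the bound for full trials. An example follows in §4. Section 5 treats concave programs, and §6 discusses the limits of the results.

## 2. The decoy

By (1), the map $S\mapsto T_S$ is injective, hence bijective. Exactly one set therefore has no alarms, and we call it *optimal*. Replacing $T_S$ by $T_{S\triangle S^0}$ preserves (1). We accordingly take $S^0=\varnothing$ throughout, so that $d^0$ is the size of the optimal set. A *move* leads from $S$ to $S\triangle\{t\}$ for some $t\in T_S$. A system is *acyclic* if no nonempty sequence of moves returns to its start.

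It is convenient to describe a system by its *rejected* indices,

$$D(S)=(S\cap T_S)\cup(M-S-T_S).$$

The optimality alarms form $S\cap D(S)$, and the feasibility alarms are the indices outside $S\cup D(S)$. Thus $S$ is optimal exactly when $D(S)=M-S$. Condition (1) says that any two distinct sets $S,R$ are *separated*: some index of $S\triangle R$ is rejected at both or at neither. Systems on disjoint index sets have a *product*, obtained by taking the union of their rejected sets. It is again an alarm system.

Fix an alarm system on $n\ge3$ indices, the *core*, and write its sets as vectors $z\in\{0,1\}^n$. Put $e_j(z)=0$ if $j$ is rejected at $z$, and $e_j(z)=1$ otherwise. Then $j$ is an alarm exactly when $z_j\ne e_j(z)$, and (1) becomes

$$z\ne z'\ \Longrightarrow\ z_j\ne z'_j\ \text{ and }\ e_j(z)=e_j(z')\quad\text{for some } j. \tag{2}$$

Let $z^*$ be the optimal vector of the core.

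A *cell* is a pair of indices $\{c^0,c^1\}$. A set *occupies* a cell if it contains at least one of its indices. A *panel* is an ordered list of $q\ge n$ disjoint cells. Given a set $S$ of indices of a panel, we assign each cell a *mode*, 0 or 1, as follows. Initially all cells are in a pool.

*Step 1.* If the pool has fewer than $n$ cells, give them mode 1 and stop. Otherwise deal its cells, in order and cyclically, into $n$ queues.

*Step 2.* Read each queue up to and including its first occupied cell, called its *head*. A queue with no head is read to the end. Put $z_j=1$ if queue $j$ has a head whose index $c^1$ belongs to $S$, and $z_j=0$ otherwise.

*Step 3.* Try $z$ in the core. Give mode $e_j(z)$ to every cell read in queue $j$.

*Step 4.* Remove the cells just read from the pool and return to Step 1.

One pass through these steps is a *round*. Define $D(S)$ to consist of the index $c^{1-e}$ from each cell, where $e$ is the mode of that cell.

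A *decoy* is a product of panels built on the same core, together with any number of spare indices that are always rejected. A set is *revealing* if, in some panel, Step 3 tries $z^*$ for it.

*Remark 1.* Exactly one index of each cell is rejected. Hence a cell lies within $S\cup D(S)$ only if $S$ occupies it. Also, the optimal set of a decoy consists of exactly one index from each cell.

*Remark 2.* Every round removes a cell from its pool. For a decoy on $m$ indices, $D(S)$ can therefore be computed with at most $m$ trials of the core.

*Remark 3.* The hidden optimal set will be a union of a few random cells. To come near it, a trial set must occupy many cells. We shall see that it cannot do so without either revealing $z^*$ or raising optimality alarms, and those alarms will conceal the hidden set.

## 3. Proof of the lower bound

We use one external result, the case $\theta=0$ of Theorem 3 in [2], restated in our terminology.

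**THEOREM (Baligács–Disser–Mosis).** *For all sufficiently large $n$ there is a distribution on acyclic alarm systems with $n$ indices such that any deterministic procedure making at most $\exp(\frac1{30}\ln^2n)$ full trials tries the optimal set with probability at most $\exp(-\ln^2 n)$.*

Call an instance *near* if $d^0\le d$, and *far* if $d^0\ge m/3$. A *test with $N$ trials* is a randomized procedure that tries at most $N$ sets, chosen adaptively and without restriction, and then says "near" or "far". It must be right with probability at least $3/4$ on every near or far instance. Trials are its only access to the instance, and computation is free.

A procedure that tries the optimal set of every near instance within $N$ trials, with probability at least $3/4$, yields such a test: say "near" exactly when an optimal set of size at most $d$ has been seen. By Markov's inequality, our bounds also apply to the expected number of trials, up to a factor 4.

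Throughout, $m$ exceeds a suitable absolute constant, and

$$2\le d\le\frac{\ln m}{4096},\qquad k=\lfloor d/2\rfloor,\qquad \eta=16\sqrt{\frac d{\ln m}}\le\frac14. \tag{3}$$

**THEOREM 1.** *Under (3), every test that uses full trials and is valid for all alarm systems on $m$ indices needs at least $m^{(1/2-\eta)k}$ trials.*

We use cores of size $n=\lceil\exp\sqrt{60\,d\ln m}\,\rceil$. Since $2\sqrt{60}<15.5$, for large $m$ we have

$$\exp\left(\tfrac1{30}\ln^2n\right)\ge m^{4k},\qquad 12\,n^2\ln^2m\le m^{\eta}. \tag{4}$$

The theorem follows from three lemmas.

**LEMMA 1.** *A panel is an alarm system. A nonrevealing set with $w$ optimality alarms in a panel occupies at most $nw+n^2\ln q$ of its cells.*

**LEMMA 2.** *Let $D$ be a decoy with $kq$ panels of $q$ cells each. There is a random alarm system $D^*$ on the same indices, whose optimal set has $2k$ elements, such that every nonrevealing $S$ satisfies*

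$$\Pr[D^*(S)\ne D(S)]\le\left(\frac{3n^2\ln q}{q}\right)^k.$$

**LEMMA 3.** *Consider either kind of trial. Suppose each acyclic core determines a far instance and a random near instance. Suppose a routine, the same for all cores, computes the far instance's answer to any trial $S$ using at most $m^{3k}$ trials of the core. Suppose finally that, whenever the routine does not try $z^*$, the two instances answer $S$ differently with probability at most $p$. Then every test needs more than $\min\{m^k,1/(4p)\}$ trials.*

Changing an orientation only where a searcher is unlikely to look is the method of [10], [3] and [2]. The modifications of single panels below are instances of the product and face replacement constructions of Schurr and Szabó [10]. The surgery lemmas of [3] and [2] concern special recursively built families. In their place we use the product structure of the decoy, which allows an arbitrary core.

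*Proof of Lemma 1.* Let $S\ne R$. It suffices to find a cell on which they differ and which receives the same mode for both.

The two computations coincide as long as $S$ and $R$ agree on every cell read for $S$. If this persists to the end, the sets differ on a leftover cell, whose mode is 1 for both.

Otherwise consider the first round in which they differ on a cell read for $S$. Both computations have the same queues in this round. Let $z,z'$ be their vectors, and call a queue *discordant* if it contains such a cell. In a discordant queue, the first cell on which $S$ and $R$ differ is read in both computations, because all earlier cells are empty for both. In any other queue $j$ we have $z_j=z'_j$.

If $z=z'$, choose any discordant queue $j$. If $z\ne z'$, choose $j$ by (2); this queue must be discordant. In both cases $e_j(z)=e_j(z')$, so the first cell of queue $j$ on which the sets differ has the required property.

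For the second assertion, call a round *complete* if every queue has a head. In such a round $z\ne z^*$, so $z_j\ne e_j(z)$ for some $j$. The index $c^{z_j}$ of that queue's head belongs to $S$ and is rejected. Different rounds read different cells, so there are at most $w$ complete rounds.

An incomplete round reads one whole queue and at least one cell of each other queue. From a pool of $h$ cells it removes at least $\lfloor h/n\rfloor+n-1\ge h/n$. Every round starts with at least $n$ cells, so the number $r$ of incomplete rounds satisfies $r\le1+n\ln(q/n)$. Each occupied cell is a head or one of fewer than $n$ leftovers. Since $n\ln n\ge2$, the number of occupied cells is at most

$$n(w+r)+n\le nw+n^2\ln q-n^2\ln n+2n\le nw+n^2\ln q.\qquad\blacksquare$$

*Proof of Lemma 2.* Divide the panels into $k$ *banks* of $q$ panels. In each bank choose one *special* panel, and in it a *key cell* $C$. In every other panel choose a *key index* $c$. All choices are uniform and independent. Let $B$ be the union of the $k$ key cells.

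Write $D_P$ for the system on panel $P$, and identify $P$ with its set of indices. A special panel *shields* $S$ if $S\cap C=\varnothing$. Any other panel shields $S$ if its key index is an optimality alarm. In both cases, shielding depends only on $S\cap P$. We first construct an alarm system $\hat D_P$ that has optimal set $B\cap P$ and agrees with $D_P$ on shielded sets.

For a panel with key index $c$, and $S\subseteq P$, put

$$\hat D_P(S)=\begin{cases}D_P(S)\cup\{c\},&c\in S,\\ P,&c\notin S.\end{cases}$$

Sets differing at $c$ are separated by $c$. Two sets containing $c$ are separated as before. Two sets omitting $c$ are separated by any index on which they differ. The optimal set is $\varnothing$, and nothing changes when $c\in S\cap D_P(S)$.

For a panel with key cell $C=\{c^0,c^1\}$, and $S\subseteq P$, let $e$ be the mode of $C$ at the set $S-C$. Put

$$\hat D_P(S)=\begin{cases}D_P(S-C),&c^e\notin S,\\ D_P(S-C)-C,&S\cap C=\{c^e\},\\ P-C,&C\subseteq S.\end{cases}$$

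To check separation, take $S\ne R$.

- If both contain $C$, any index on which they differ is rejected at both.
- If only $S$ contains $C$, then no index of $C$ is rejected at $S$. Some index of $C-R$ is not rejected at $R$, namely $c^e$ in the first line of the definition and $c^{1-e}$ in the second.
- If neither contains $C$ and $S-C\ne R-C$, the index separating these two sets under $D_P$ lies outside $C$ and separates $S$ from $R$.
- If neither contains $C$ and $S-C=R-C$, the same $e$ applies to both. If they differ at $c^e$, it is rejected at neither. Otherwise their intersections with $C$ are $\varnothing$ and $\{c^{1-e}\}$, and $c^{1-e}$ is rejected at both.

The optimal set is $C$, and nothing changes when $S\cap C=\varnothing$.

Let $\hat D$ be the product of the systems $\hat D_P$, with spare indices rejected as before. Define

$$D^*(S)=\begin{cases}D(S),&\text{if some panel shields } S,\\ \hat D(S),&\text{otherwise.}\end{cases}$$

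Two sets falling under the same line are separated. Suppose $P$ shields $S$ and no panel shields $R$. Then $S\cap P\ne R\cap P$, and within $P$ the rejected indices of both sets are given by $\hat D_P$. They are therefore separated in $P$. Thus $D^*$ is an alarm system. No panel shields $B$, so $D^*(B)=M-B$, and $B$ is optimal.

Now fix a nonrevealing $S$ and a bank. Let $S$ occupy $s_P$ cells of panel $P$ and have $w_P$ optimality alarms there under $D_P$. Let $W$ be the sum of the $w_P$ over the bank. By Remark 1, $w_P\le q$, so $1-w_P/(2q)\ge1/2$. Using Lemma 1, the probability that no panel of the bank shields $S$ is

$$\begin{aligned}
\frac1q\sum_P\frac{s_P}{q}\prod_{P'\ne P}\Big(1-\frac{w_{P'}}{2q}\Big)
&\le\frac2q\Big(\frac{nW}{q}+n^2\ln q\Big)\exp\Big(-\frac W{2q}\Big)\\
&\le\frac2q\,(n+n^2\ln q)\ \le\ \frac{3n^2\ln q}{q}.
\end{aligned}$$

The second inequality uses $t\exp(-t/2)\le1$. The banks are independent, and $D^*(S)\ne D(S)$ only if all $k$ fail to shield $S$. ∎

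*Proof of Lemma 3.* Suppose a test makes $N\le\min\{m^k,1/(4p)\}$ trials. Fix an acyclic core. Run the test on the far instance by means of the routine, and let $\rho$ be the probability that $z^*$ is tried. Run it also, with the same random choices, on an independently drawn near instance.

The test's random choices determine the trial sets of the first run. If that run never tries $z^*$, then with probability at least $1-Np\ge3/4$ the near instance answers all those sets identically, and the runs coincide. The verdicts therefore differ with probability at most $\rho+1/4$. Correctness requires them to differ with probability at least $1/2$. Hence $\rho\ge1/4$ for every acyclic core.

Draw the core from the distribution in the quoted theorem, and fix the test's random choices by averaging. We obtain a deterministic procedure that tries $z^*$ with probability at least $1/4$ in at most $Nm^{3k}\le m^{4k}$ trials. By (4), this contradicts that theorem. ∎

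*Proof of Theorem 1.* Take $q=\lfloor\sqrt{m/(2k)}\rfloor$ in Lemma 2, and fill up to $m$ indices with spares. For large $m$ we have $q\ge\sqrt m/\ln m\ge n$ and $kq^2\ge m/3$. The decoy is far by Remark 1, and $D^*$ is near. By Remark 2, Lemma 3 applies with $p=(3n^2\ln q/q)^k$. Finally, (4) gives

$$\frac1{4p}\ge\left(\frac{\sqrt m}{12\,n^2\ln^2m}\right)^k\ge m^{(1/2-\eta)k}.\qquad\blacksquare$$

## 4. An example

Take $n=3$ and the core $e(z)=(0,z_1,1)$, for which $z^*=(0,0,1)$. Let the panel have nine cells $\{c_i^0,c_i^1\}$, and try

$$S=\{c_1^0,\ c_2^0,\ c_4^1,\ c_5^0,\ c_7^1\}.$$

| Round | Queues | Cells read | $z$ | $e(z)$ | Optimality alarms |
|---|---|---|---|---|---|
| 1 | (1,4,7), (2,5,8), (3,6,9) | 1; 2; 3,6,9 | (0,0,0) | (0,0,1) | none |
| 2 | (4,8), (5), (7) | 4; 5; 7 | (1,0,1) | (0,1,1) | $c_4^1,\ c_5^0$ |

Cell 8 is left over and receives mode 1. The first round avoids an optimality alarm because its third queue is empty, but that entire queue then leaves the pool. The second round is complete and misses $z^*$, so an optimality alarm is unavoidable.

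If this panel is special, it shields $S$ when the key cell is 3, 6, 8 or 9. Otherwise it shields $S$ when the key index is $c_4^1$ or $c_5^0$. Occupying more cells evades the first kind of shield, but by Lemma 1 it eventually invites the second.

## 5. Application to concave programs

Consider the following special case of (P):

$$(\mathrm{CP})\qquad \text{Maximize}_{x\in E^m}\ f(x)\quad\text{subject to}\quad x_i\ge0,\quad i\in M.$$

Here $f$ is finite and strongly concave, so every subproblem has a unique solution and has multipliers.

**THEOREM 2.** *Under (3), every test that uses screened trials and is valid for all programs (CP) needs at least $m^{(1-\eta)k}$ trials.*

Call a finite sequence of pairs $S_t\subseteq G_t\subseteq M$ a *ladder* if

(i) $S_u\not\subseteq G_t$ whenever $t<u$;

(ii) every $G\subseteq M$ satisfies $S_t\subseteq G\subseteq G_t$ for some $t$.

Ladders are ordered versions of the hypercube partitions studied in [4]. By (i), the sets $S_t$ are distinct. Let $y^t\in E^m$ have coordinates $0$ on $S_t$, $1$ on $G_t-S_t$, and $-m$ off $G_t$. Call a set of an alarm system *clean* if it has no optimality alarm.

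**LEMMA 4.** *For a decoy with one panel and an acyclic core, the pairs $(S,\,S\cup D(S))$ with $S$ clean can be ordered to form a ladder.*

**LEMMA 5.** *For every ladder there is a program (CP) in which $(\mathrm P_S)$ has nonnegative multipliers exactly when $S=S_t$ for some $t$, and then $x^S=y^t$. Its only optimal set is the $S_t$ with $G_t=M$.*

The proof of Lemma 5 adapts Afriat's construction of a concave function from consistently ordered observations [1].

*Proof of Lemma 4.* We first show that the decoy is acyclic. Take a closed sequence of moves. We prove, by induction over rounds, that all its sets read the same cells and agree on them. Assume this for the earlier rounds, so that the current queues are the same throughout the sequence.

A move outside the cells read in the current round leaves $z$ unchanged. A move in a cell read in queue $j$ adds $c^e$ or removes $c^{1-e}$, where $e=e_j(z)$. It can affect only $z_j$, and it does not affect $z_j$ if $z_j=e$:

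- For $z_j=e=1$, it either creates an earlier head containing $c^1$ or removes $c^0$ from a head containing $c^1$.
- For $z_j=e=0$, no cell read contains $c^1$, so it can only create a head containing just $c^0$.

Thus every change of $z$ is a move of the core. The core is acyclic, so $z$ is constant along the sequence, and so is $e(z)$.

The first cell of queue $j$ is always read and has a constant mode $e$. Its contents can only approach $\{c^e\}$, so they are constant along the closed sequence. If it is empty, the same reasoning applies to the second cell, and so on. This completes the induction. Leftover cells have constant mode and spare indices can only be removed, so these are constant too. The sequence therefore contains no move.

Order all sets so that every move goes forward, and list the clean ones in this order. Let $S$ be clean and let $R\subseteq S\cup D(S)$ with $R\ne S$. Since $T_S$ misses $S\cup D(S)$, condition (1) gives an alarm of $R$ in $R\triangle S$. The corresponding move approaches $S$ and stays within $S\cup D(S)$. Repeating this leads to $S$, so $R$ precedes $S$. This proves (i).

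For (ii), the map $R\mapsto T_R\cap G$ is injective on the subsets of $G$ by (1). Hence some $R\subseteq G$ has $T_R\cap G=\varnothing$. This $R$ is clean, and $G\subseteq R\cup D(R)$. ∎

*Proof of Lemma 5.* We take $f=-\max_t h_t$, where

$$h_t(x)=\gamma_t+\lambda_t\sum_{i\in S_t}x_i+\|x-y^t\|^2.$$

The constants are chosen in order. At stage $u$, first choose $\gamma_u>h_t(y^u)$ for all $t<u$. Then choose $\lambda_u>0$ so large that $h_u(y^t)<\gamma_t$ for all $t<u$. This is possible because (i) gives

$$\sum_{i\in S_u}y_i^t\le(m-1)-m<0.$$

The function $f$ is strongly concave. At $y^t$ the maximum is attained by $h_t$ alone, so $f$ is differentiable there. Its gradient is $-\lambda_t$ on $S_t$ and zero elsewhere. Consequently $y^t$ solves $(\mathrm P_{S_t})$, with unique and positive multipliers. It also maximizes $f$ subject to $x_i\ge0$, $i\in G$, whenever $S_t\subseteq G\subseteq G_t$.

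Conversely, suppose $(\mathrm P_S)$ has nonnegative multipliers. Then $x^S$ maximizes $f$ subject to $x_i\ge0$, $i\in S$. By (ii) and uniqueness of that maximizer, $x^S=y^t$ for some $t$ with $S_t\subseteq S$. Since $x^S$ vanishes on $S$ and $y^t$ vanishes only on $S_t$, we get $S=S_t$.

Finally, $y^t$ is feasible for (CP) exactly when $G_t=M$. By (i) and (ii), this holds for exactly one $t$. ∎

*Proof of Theorem 2.* Use one panel with $q=\lfloor m/2\rfloor$ cells, and one spare index if $m$ is odd. Lemmas 4 and 5 turn this decoy into a program. Its optimal set has $q\ge m/3$ elements, so it is a far instance.

Let $B$ be the union of $k$ distinct cells chosen uniformly at random. We alter the ladder as follows. Keep each pair with $B\not\subseteq G_t$. Replace each pair with $B\subseteq G_t$ by the pairs

$$\big(S_t\cup A,\ (G_t-B)\cup S_t\cup A\big),\qquad A\subsetneq B-S_t,$$

in order of nondecreasing $|A|$. If $B\subseteq S_t$, the pair is simply deleted. Finally append $(B,M)$.

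The result is a ladder. Between pairs derived from different original pairs, (i) is inherited, because lower sets have only grown and upper sets have only shrunk. Among pairs derived from the same original pair, a later $A$ is never contained in an earlier one, which gives (i) there. No upper set before the last contains $B$, so (i) also holds for the last pair. For (ii), that pair covers every $G\supseteq B$. Any other $G$ that lay in a replaced pair is covered by the choice $A=G\cap(B-S_t)$.

By Lemma 5, the new ladder gives a program with optimal set $B$. This is our random near instance.

Given a trial set $S$, let the routine compute $D(R)$ for every $R\subseteq S$ with $|S-R|\le2k$. This takes at most $m^{2k+1}\le m^{3k}$ trials of the core. The far instance's answer is determined by $D(S)$. Suppose that none of these sets $R$ is revealing.

The two programs answer $S$ differently only if $S$ is the lower set of a removed or inserted pair. Then either $S=B$, or

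$$S=S_t\cup A\qquad\text{with}\quad A\subseteq B\subseteq G_t.$$

In the second case $S_t$ is clean, and it is nonrevealing because the routine examined it. By Lemma 1 it occupies at most $n^2\ln q$ cells. By Remark 1 these include every cell of $B$, so $S$ occupies the same cells as $S_t$.

In either case, then, $S$ occupies at most $n^2\ln q$ cells, among which are all $k$ cells of $B$. For fixed $S$ this has probability at most $p=(n^2\ln q/q)^k$. Lemma 3 applies, and (4) gives

$$\frac1{4p}\ge\left(\frac m{12\,n^2\ln m}\right)^k\ge m^{(1-\eta)k}.\qquad\blacksquare$$

## 6. Discussion

**6.1. The assumptions.** Theorem 1 excludes a bound $g(d^0)m^{o(d^0)}$ for every procedure whose guarantee rests on (1) alone. This includes all rules for following alarms, random or deterministic, as well as procedures that jump to unrelated sets. Its hard systems have not been shown to arise from concave programs, and the modified systems $D^*$ are not claimed to be acyclic.

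Theorem 2 concerns actual programs, but it withholds objective values, the values of the multipliers, and the solutions of subproblems that lack nonnegative multipliers. We have not decided whether $g(d^0)m^{O(1)}$ full trials suffice for concave programs. A procedure achieving this would have to use both a property of concavity beyond (1) and the alarms raised at sets with negative multipliers. Neither theorem bounds the cost of solving an explicitly given quadratic program.

**6.2. The exponent.** Under (3), both lower bounds are at least $m^{d/12}$, against the upper bound $m^d$. For large fixed $d$, the exponents are about $d/4$ and $d/2$. The best constants remain open. The weaker constant in Theorem 1 comes from dividing the cells among many panels, each of which carries only one key.

At the upper end of (3), Theorem 1 shows that the $m^{\Omega(\log m)}$ bound for general unique sink orientations survives the promise that the sink lies within distance $O(\log m)$ of a known vertex. Under that promise the bound is tight up to the constant in the exponent. The restriction $d=O(\log m)$ comes from the size of the bound in [2], so a stronger bound for acyclic cores would extend the range.

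**6.3. Relation to computational experience.** These are asymptotic worst-case results, and they say nothing about problems of the sizes tested in [9]. There, about three alarms in four or more marked real errors. In the near instances of Theorem 1, the initial set raises at least $m/3$ alarms, and exactly $k$ of them do. Closeness of the initial set and condition (1) therefore cannot by themselves explain the favorable behavior observed there.

## References

[1] S. N. Afriat, *The construction of utility functions from expenditure data*, Internat. Econom. Rev., 8 (1967), pp. 67–77.

[2] J. Baligács, Y. Disser and N. Mosis, *Finding the sink of an acyclic unique sink orientation takes superpolynomial time*, arXiv:2612.37748, 2026.

[3] E. Batziou, J. Fearnley, A. Hollender and R. Savani, *Finding the sink takes more time: An almost cubic lower bound for finding the sink of a USO*, arXiv:2612.31706, 2026.

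[4] Y. Brise and B. Gärtner, *Clarkson's algorithm for violator spaces*, arXiv:0906.4706, 2009.

[5] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

[6] R. Ganian, H. P. Hoang, C. Komusiewicz and N. Morawietz, *A parameterized-complexity framework for finding local optima*, arXiv:2601.00560, 2026.

[7] B. Gärtner and I. Schurr, *Linear programming and unique sink orientations*, Proc. 17th ACM-SIAM Symposium on Discrete Algorithms, 2006, pp. 749–757.

[8] B. Gärtner and A. Thomas, *The niceness of unique sink orientations*, arXiv:1606.07709, 2016.

[9] A. M. Geoffrion, *Reducing concave programs with some linear constraints*, SIAM J. Appl. Math., 15 (1967), pp. 653–664.

[10] I. Schurr and T. Szabó, *Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes*, Discrete Comput. Geom., 31 (2004), pp. 627–642.

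[11] A. Stickney and L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Math. Oper. Res., 3 (1978), pp. 322–333.

[12] T. Szabó and E. Welzl, *Unique sink orientations of cubes*, Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 547–555.
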